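# An Almost Sure Speed Limit at Strict Saddles for the Generalized Proximal Point Method with a Strongly Convex Asymmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bento and Soubeyran proved convergence, with rates, for a proximal method whose perturbation term is a function of a quasi distance. We ask what the speed of convergence reveals about the limit. We consider the exact method with perturbation $\lambda_kN(y-x^k)^\alpha$, $1<\alpha\le2$, where $N$ is an asymmetric norm with a strongly convex, possibly nonsmooth, unit ball. The parameters $\lambda_k$ are prescribed and bounded away from zero and infinity, and the objective function has a locally Lipschitz Hessian. We prove that, for almost every initial point, a sequence converging to a strict saddle eventually stays at distance at least $c\,k^{-(\alpha-1)/(3-\alpha)}$ from it. Consequently, strict saddles with Kurdyka–Łojasiewicz exponent below $2/3$, in particular nondegenerate ones, are almost surely avoided. Both statements are sharp. For an explicit asymmetric norm on $\mathbb R^3$ and large enough parameters, a strict saddle of a quartic polynomial, with exponent $2/3$, attracts an open set at exactly this speed.

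**AMS Classification.** 49M37 · 65K10 · 90C26 · 37D10 · 91E10.

**Keywords.** Proximal algorithms · Quasi distance · Saddle points · Kurdyka–Łojasiewicz inequality · Speed of convergence

## 1 Introduction

Bento and Soubeyran [1], extending Attouch and Bolte [3] and Moreno et al. [4], studied a proximal method in which moving from $x$ to $y$ costs $\lambda\Gamma[q(x,y)]$. Here $q$ is a quasi distance, and the leading example of the resistance to change is $\Gamma[q]=q^\alpha$. They showed that bounded sequences converge to critical points under the Kurdyka–Łojasiewicz (KL) inequality, and they interpreted the rate as the speed at which a habit forms. The companion paper [2] asks when the limit is a variational trap, that is, a point which it is not worthwhile to leave. When $\alpha\le2$, however, a trap can be a saddle point. This suggests a question: *does the speed at which a habit forms tell whether the habit is a saddle?*

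For the squared Euclidean distance the question does not arise. Lee et al. [5] proved that, for $C^2$ functions with Lipschitz gradient and small step sizes, the proximal method avoids all strict saddles from almost every initial point. This has been extended to variable step sizes by Panageas et al. [6] and Muşat and Boumal [7], to Hadamard manifolds in [8], and, with damping, to active strict saddles of weakly convex functions by Davis and Drusvyatskiy [9]. Bodard and Patrinos [10] treat gradient methods with a smooth nonlinear preconditioner. These works rely on center-stable manifold theorems, which compare the iteration near the saddle with a linear map having an expanding direction.

With a quasi distance, such a linear map need not exist. For $\alpha=2$ and a quadratic form, the iteration is positively homogeneous but in general nonlinear. For $\alpha<2$, short steps are negligible compared with the distance to the saddle. Moreover, the iteration can be multivalued, and natural costs to change have kinks.

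We answer the question for $q(x,y)=N(y-x)$, where $N$ is an asymmetric norm with a strongly convex unit ball. No differentiability of $N$ is required. We treat the exact method, with $1<\alpha\le2$, prescribed parameters and an objective function with a locally Lipschitz Hessian. Put

$$\omega:=\frac{\alpha-1}{3-\alpha}.$$

Theorem 3.1 shows that, outside a null set of initial points, convergence to a strict saddle cannot be faster than $k^{-\omega}$, even along a subsequence. It needs no smallness of the step sizes and holds for every selection of minimizers. The rate $k^{-\omega}$ is the one that [1, Theorem 3.2] gives for the KL exponent $2/3$, and strict saddles with a smaller exponent are almost surely avoided. Theorem 3.2 shows that the limit is attained: in contrast with the Euclidean case, a strict saddle of a quartic polynomial can attract an open set at the rate $k^{-\omega}$. To our knowledge, neither result has been obtained before.

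The proof compares two sequences by letting each try the step of the other. This shows that an indefinite quadratic form of their difference almost decreases. Indefinite forms on pairs of orbits are a classical tool of hyperbolic dynamics; see Lewowicz [11] and Zgliczyński [12]. Here their monotonicity comes from minimality, without linearizing the iteration. We also use an alternative between fast and slow convergence, in the spirit of the one known for parabolic equations [13].

Section 2 describes the method. Section 3 proves the speed limit and its sharpness. Section 4 applies the results to the hiring and firing model of [1], and Section 5 concludes.

## 2 A Proximal Formulation with an Asymmetric Norm

We write $\|\cdot\|$ for the Euclidean norm and $B(x,\rho)$ for the open Euclidean ball.

**Definition 2.1.** *An asymmetric norm is a convex, positively homogeneous function $N:\mathbb R^n\to\mathbb R_+$ which vanishes only at $0$.*

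For such $N$, the function $q(x,y):=N(y-x)$ is a quasi distance. There are $\beta_1,\beta_2>0$ with $\beta_1\|s\|\le N(s)\le\beta_2\|s\|$, as required in [1]. If $s\ne0$ and $a\in\partial N(s)$, then $\langle a,s\rangle=N(s)$ and $\langle a,\cdot\rangle\le N$. In particular, $\beta_1\le\|a\|\le\beta_2$.

**Assumption 2.1.** *The unit ball of $N$ is strongly convex: there is $\nu>0$ such that*

$$1-\langle a,v\rangle\ge\nu\|v-u\|^2\qquad\text{whenever } N(u)=N(v)=1,\ a\in\partial N(u).$$

**Remark 2.1.** The assumption holds in each of the following cases.

a) $N^2$ is strongly convex. Indeed, apply the strong subgradient inequality with $2a\in\partial N^2(u)$. This covers the $\ell^p$ norms with $1<p\le2$.

b) $N=N_0+\varepsilon\|\cdot\|$, where $N_0$ is any asymmetric norm and $\varepsilon>0$. Writing $\hat u=u/\|u\|$, we have
$$1-\langle a,v\rangle\ge\varepsilon(\|v\|-\langle\hat u,v\rangle)=\tfrac\varepsilon2\|v\|\,\|\hat u-\hat v\|^2,$$
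and $u=\hat u/N(\hat u)$ is a Lipschitz function of $\hat u$.

**Assumption 2.2.** *The function $f:\mathbb R^n\to\mathbb R$ is $C^2$, and $\nabla^2f$ is locally Lipschitz.*

Fix $\alpha>1$ and a sequence $\{\lambda_k\}\subset[\bar\lambda,\tilde\lambda]\subset\,]0,+\infty[$, the same for all initial points. A *proximal sequence* is any sequence such that

$$x^{k+1}\in\operatorname{argmin}_{y\in\mathbb R^n}\{f(y)+\lambda_kN(y-x^k)^\alpha\},\qquad k=0,1,\ldots\tag{1}$$

This is method (4) of [1] with $\Gamma[q]=q^\alpha$. Proximal sequences exist from every initial point if $f$ is bounded below.

**Remark 2.2.** If a proximal sequence converges to $x^*$, then passing to the limit in (1) gives
$$f(x^*)\le f(y)+\tilde\lambda N(y-x^*)^\alpha,\qquad y\in\mathbb R^n.$$
Thus $x^*$ is a variational trap for every parameter larger than $\tilde\lambda$. If $\alpha>2$, this inequality already forces $\nabla^2f(x^*)$ to be positive semidefinite.

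From now on, $1<\alpha\le2$. Assumptions 2.1 and 2.2 are in force unless we say otherwise.

## 3 Convergence to a Strict Saddle: A Sharp Speed Limit

### 3.1 Definitions and basic estimates

The letters $c,C$ denote positive constants which do not depend on the iteration index and may change from line to line. Put $\psi:=N^\alpha$, so that $\partial\psi(s)=\alpha N(s)^{\alpha-1}\partial N(s)$. The steps $s^k:=x^{k+1}-x^k$ of a proximal sequence satisfy

$$-\nabla f(x^{k+1})\in\lambda_k\partial\psi(s^k),\tag{2}$$

$$f(x^k)-f(x^{k+1})\ge c\|s^k\|^\alpha,\qquad\|\nabla f(x^{k+1})\|\le C\|s^k\|^{\alpha-1}.\tag{3}$$

The constants in (3) depend only on $N,\alpha,\bar\lambda,\tilde\lambda$. In particular, the limit of a convergent proximal sequence is a critical point.

**Definition 3.1.** *Let $\bar x$ be a critical point of $f$.*

*i) The index of $\bar x$ is the number of negative eigenvalues of $\nabla^2f(\bar x)$, counted with multiplicity. The point is a strict saddle if its index is positive.*

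*ii) The function $f$ has KL exponent $\theta\in[0,1[$ at $\bar x$ if $(f(x)-f(\bar x))^\theta\le C\|\nabla f(x)\|$ for all $x$ near $\bar x$ with $f(x)>f(\bar x)$.*

**Definition 3.2.** *A proximal sequence converging to $x^*$ is regular if there is $K>0$ such that, for all large $k$,*

$$f(x^k)-f(x^*)\le K\|\nabla f(x^k)\|^2.\tag{4}$$

Every proximal sequence converging to a nondegenerate critical point is regular.

**Lemma 3.1.** *There is $c_0>0$ such that, for $(s,t)\ne(0,0)$, $p\in\partial\psi(s)$ and $p'\in\partial\psi(t)$,*

$$\langle p-p',s-t\rangle\ge c_0\max\{\|s\|,\|t\|\}^{\alpha-2}\|s-t\|^2.\tag{5}$$

*Moreover, there are locally Lipschitz maps $G_k:\mathbb R^n\to\mathbb R^n$ such that $x^k=G_k(x^{k+1})$ for every proximal sequence.*

*Proof.* We may assume that $d:=N(s)\ge d':=N(t)$. Write $s=du$ and $t=d'v$ with $N(u)=N(v)=1$, taking $v=u$ if $t=0$. Then $p=\alpha d^{\alpha-1}a$ and $p'=\alpha(d')^{\alpha-1}b$, with $a\in\partial N(u)$ and $b\in\partial N(v)$. Hence

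$$\begin{aligned}\alpha^{-1}\langle p-p',s-t\rangle&=\big(d^{\alpha-1}-(d')^{\alpha-1}\big)(d-d')+d^{\alpha-1}d'(1-\langle a,v\rangle)+(d')^{\alpha-1}d\,(1-\langle b,u\rangle)\\&\ge d^{\alpha-2}\big[(\alpha-1)(d-d')^2+\nu(d')^2\|u-v\|^2\big],\end{aligned}$$

by the concavity of $r\mapsto r^{\alpha-1}$ and Assumption 2.1. Since $s-t=(d-d')u+d'(u-v)$, inequality (5) follows.

The map $\partial\psi$ is onto because $\psi$ grows superlinearly. By (5), its inverse $J$ is single valued. It is locally bounded because $\|p\|\ge\alpha\beta_1N(s)^{\alpha-1}$. Therefore it is locally Lipschitz, by (5) and $\alpha\le2$. In view of (2), we can take $G_k(y):=y-J(-\nabla f(y)/\lambda_k)$. □

The first part of the next lemma is a form of the usual KL length estimate [1, 3].

**Lemma 3.2.** *Let $\theta\in[1/2,1[$, $D>0$ and $0\le F'<F\le1$. Suppose that $F-F'\ge aD^\alpha$ and $(F')^\theta\le bD^{\alpha-1}$, where $a,b>0$. Then, with $C=C(a,b,\alpha,\theta)$,*

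$$D\le C\big(F^{1-\theta}-(F')^{1-\theta}\big).\tag{6}$$

*If $\theta=1/2$, then also*

$$D^{2-\alpha}F\le C(F-F').\tag{7}$$

*Proof.* By concavity, (6) follows once we show that $DF^\theta\le C(F-F')$.

If $F'\ge F/2$, then $F^\theta\le2bD^{\alpha-1}$, so $DF^\theta\le2bD^\alpha\le C(F-F')$. For $\theta=1/2$ we also get $D^{2-\alpha}F\le4b^2D^\alpha\le C(F-F')$.

If $F'<F/2$, then $F\le2(F-F')$. Moreover $D\le(F/a)^{1/\alpha}\le CF^{1-\theta}\le C$, since $1/\alpha\ge1/2\ge1-\theta$. Both inequalities follow. □

### 3.2 Comparing two proximal sequences

Define the symmetric matrix
$$H(x,y):=\int_0^1\nabla^2f(y+r(x-y))\,dr,$$
so that $\nabla f(x)-\nabla f(y)=H(x,y)(x-y)$.

**Lemma 3.3.** *Let $x+s$ and $y+t$ be obtained from $x$ and $y$ by one step of (1), with the same $\lambda\ge\bar\lambda$. Suppose that $D:=\max\{\|s\|,\|t\|\}>0$, and put*
$$\delta:=x-y,\qquad\sigma:=s-t,\qquad\delta':=\delta+\sigma.$$
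*Let $A$ be a symmetric matrix such that $\|H(x+w,y+w')-A\|\le\epsilon$ whenever $\|w\|,\|w'\|\le D$. Then*

$$\langle A\delta',\delta'\rangle-\langle A\delta,\delta\rangle\le-\bar\lambda c_0D^{\alpha-2}\|\sigma\|^2+\epsilon\,(\|\delta\|+\|\delta'\|)\,\|\sigma\|.\tag{8}$$

*Proof.* By (2) and (5),

$$\langle H(x+s,y+t)\delta',\sigma\rangle\le-\bar\lambda c_0D^{\alpha-2}\|\sigma\|^2.\tag{9}$$

Next we exchange the two steps. By minimality,

$$f(x+s)+\lambda\psi(s)\le f(x+t)+\lambda\psi(t),\qquad f(y+t)+\lambda\psi(t)\le f(y+s)+\lambda\psi(s).$$

When these inequalities are added, the costs cancel. Thus $\phi(s)\le\phi(t)$ for $\phi(w):=f(x+w)-f(y+w)$. The mean value theorem gives a point $w$ on the segment $[t,s]$ such that

$$\langle H(x+w,y+w)\delta,\sigma\rangle=\langle\nabla\phi(w),\sigma\rangle\le0.\tag{10}$$

The left side of (8) equals $\langle A\delta',\sigma\rangle+\langle A\delta,\sigma\rangle$. So (8) follows by adding (9) and (10). □

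**Remark 3.1.** If $f$ is quadratic with Hessian $A$, the proof gives $\langle A\delta',\delta'\rangle\le\langle A\delta,\delta\rangle$ for every asymmetric norm, even without Assumption 2.1. For general $f$, the difficulty is that this indefinite form does not control $\|\delta\|$, which appears in the error term of (8). Regularity overcomes this difficulty.

**Proposition 3.1.** *Let $\bar x$ be a critical point and let $K,\eta>0$. There is $\rho>0$ with the following property. Let $l\in\mathbb N$, and let $\{x^k\}$ and $\{y^k\}$ be convergent proximal sequences. Suppose that, for all $k\ge l$, both lie in $B(\bar x,\rho)$ and satisfy (4) with respect to their own limits. Then*

$$\langle\nabla^2f(\bar x)(x^l-y^l),\,x^l-y^l\rangle\ge-\eta\|x^l-y^l\|^2.\tag{11}$$

*Proof.* Take $\rho<1/3$, so that all points used below lie in $B(\bar x,1)$, where $\nabla^2f$ is Lipschitz. The constants in this proof do not depend on $\rho$, on $l$ or on the sequences. Let $x^*,y^*$ be the limits. For $k\ge l$ put

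$$F_k:=f(x^k)-f(x^*)+f(y^k)-f(y^*),\qquad D_k:=\max\{\|x^{k+1}-x^k\|,\|y^{k+1}-y^k\|\},$$

$$\delta_k:=x^k-y^k,\qquad\sigma_k:=\delta_{k+1}-\delta_k,\qquad\tau_k:=D_k^{2-\alpha}.$$

We have $F_l\le C\rho$, so we may assume $F_l\le1$. By (3) and (4),
$$F_k-F_{k+1}\ge cD_k^\alpha,\qquad F_{k+1}^{1/2}\le CD_k^{\alpha-1}.$$
If $D_k=0$, then $F_{k+1}=0$ and both sequences are constant from $k$ on. Such indices are omitted from all sums. For the others, Lemma 3.2 gives

$$\sum_{j\ge k}D_j\le CF_k^{1/2},\qquad\tau_kF_k\le C(F_k-F_{k+1}).\tag{12}$$

Let $A:=H(x^*,y^*)$ and $Q(\delta):=\langle A\delta,\delta\rangle$. Both limits are critical points, so $A(x^*-y^*)=0$. Therefore

$$Q(\delta_k)\to0.\tag{13}$$

By the first inequality in (12), Lemma 3.3 applies at step $k$ with $\epsilon=CF_k^{1/2}$. Put $c_1:=\bar\lambda c_0/2$. Young's inequality and the second inequality in (12) give

$$\begin{aligned}Q(\delta_{k+1})-Q(\delta_k)&\le-c_1\frac{\|\sigma_k\|^2}{\tau_k}+C\tau_kF_k\big(\|\delta_k\|^2+\|\delta_{k+1}\|^2\big)\\&\le-c_1\frac{\|\sigma_k\|^2}{\tau_k}+C(F_k-F_{k+1})\big(\|\delta_k\|^2+\|\delta_{k+1}\|^2\big).\end{aligned}\tag{14}$$

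Fix $i\ge l$, and set $E:=\sum_{k=l}^i\|\sigma_k\|^2/\tau_k$ and $T_k:=\sum_{j=l}^k\tau_j$. By the Cauchy–Schwarz inequality,

$$\max\{\|\delta_k\|^2,\|\delta_{k+1}\|^2\}\le2\|\delta_l\|^2+2T_kE,\qquad l\le k\le i.$$

Changing the order of summation and using (12) again, we get

$$\sum_{k=l}^i(F_k-F_{k+1})T_k\le\sum_{j=l}^i\tau_jF_j\le CF_l.$$

Summing (14) now yields

$$Q(\delta_{i+1})-Q(\delta_l)\le-c_1E+CF_l\big(\|\delta_l\|^2+E\big).$$

For small $\rho$ we have $CF_l\le c_1$, so the terms containing $E$ can be dropped. Letting $i\to\infty$ and using (13), we obtain $Q(\delta_l)\ge-C\rho\|\delta_l\|^2$. Since $\|A-\nabla^2f(\bar x)\|\le C\rho$, inequality (11) holds for small $\rho$. □

### 3.3 Speed of convergence and avoidance of saddles

We first show that a sequence which is not regular is slow at every late iteration.

**Proposition 3.2.** *Let $\{x^k\}$ be a proximal sequence which converges to $x^*$ and is not regular. Then there are $c,C>0$ such that, for all large $k$,*

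$$0<f(x^k)-f(x^*)\le C\|x^k-x^*\|^3\qquad\text{and}\qquad\|x^k-x^*\|\ge c\,k^{-\omega}.\tag{15}$$

*Proof.* Put $F_k:=f(x^k)-f(x^*)$ and $r_k:=\|x^k-x^*\|$. If some $F_k$ vanished, the sequence would be eventually constant, hence regular. So $F_k>0$ and $r_k>0$ for all $k$.

Let $A:=\nabla^2f(x^*)$. For small $z$,
$$\nabla f(x^*+z)=Az+O(\|z\|^2),\qquad f(x^*+z)-f(x^*)=\tfrac12\langle Az,z\rangle+O(\|z\|^3).$$
Since $A$ is symmetric, $|\langle Az,z\rangle|\le C\|Az\|^2$. Hence there is $M>0$ such that, for large $k$,

$$F_k\le M\max\{\|\nabla f(x^k)\|^2,\ r_k^3\}.\tag{16}$$

As the sequence is not regular, the set $S:=\{k:F_k\le Mr_k^3\}$ is infinite. Take a large $k_0\in S$. Given $k\ge k_0$, let $j$ be the largest element of $S$ with $j\le k$. For $j\le i<k$ we have $i+1\notin S$, so (16) and (3) give $F_{i+1}^{1/2}\le C\|s^i\|^{\alpha-1}$. Summing (6), we get

$$\|x^k-x^j\|\le CF_j^{1/2}\le Cr_j^{3/2}\le r_j/2.$$

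The last inequality holds for large $k_0$, because $C$ does not depend on $k_0$. Thus $r_j\le2r_k$, and

$$F_k\le F_j\le8Mr_k^3,\qquad k\ge k_0.\tag{17}$$

This is the first assertion.

By (3) and (17), $\|s^k\|\le Cr_k^{3/\alpha}$. So there is $k_1\ge k_0$ such that $r_{k+1}\ge r_k/2$ for $k\ge k_1$. Let $k>k_1$ be so large that $2r_k\le r_{k_1}$, and let $j$ be the largest index in $[k_1,k[$ with $r_j\ge2r_k$. Then $r_j\le2r_{j+1}\le4r_k$. By Hölder's inequality, (3) and (17),

$$r_k\le r_j-r_k\le\sum_{i=j}^{k-1}\|s^i\|\le Ck^{1-1/\alpha}F_j^{1/\alpha}\le Ck^{1-1/\alpha}r_k^{3/\alpha}.$$

Hence $r_k^{3-\alpha}\ge c\,k^{1-\alpha}$, which is the second assertion. □

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, let $1<\alpha\le2$, and fix $\{\lambda_k\}\subset[\bar\lambda,\tilde\lambda]$. For each $m\in\{1,\ldots,n\}$ there is a set $Z_m\subset\mathbb R^n$, a countable union of Lipschitz images of subsets of $\mathbb R^{n-m}$, with the following property. If a proximal sequence with $x^0\notin Z_m$ converges to a strict saddle $x^*$ of index $m$, then it is not regular, and*

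$$\liminf_{k\to\infty}\ k^{\frac{\alpha-1}{3-\alpha}}\,\|x^k-x^*\|>0.\tag{18}$$

*The set $Z:=Z_1\cup\cdots\cup Z_n$ has Hausdorff dimension at most $n-1$, hence Lebesgue measure zero.*

*Proof.* Fix $m$ and an integer $K\ge1$. Let $\bar x$ be a critical point of index $m$, and put $\bar A:=\nabla^2f(\bar x)$. Let $E_-$ be the sum of the eigenspaces of $\bar A$ with negative eigenvalues, and let $E_+:=E_-^\perp$. Choose $\mu>0$ such that $\langle\bar Az,z\rangle\le-\mu\|z\|^2$ on $E_-$. Let $\rho=\rho(\bar x,K)$ be given by Proposition 3.1 with $\eta=\mu/2$.

For $l\in\mathbb N$, consider the convergent proximal sequences which, for all $k\ge l$, lie in $B(\bar x,\rho)$ and satisfy (4). Let $Y(\bar x,K,l)$ be the set of their $l$-th terms. If $\delta=\delta_++\delta_-$, with $\delta_\pm\in E_\pm$, is the difference of two points of this set, then (11) gives

$$\|\delta_-\|^2\le\big(1+2\|\bar A\|/\mu\big)\|\delta_+\|^2.$$

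Thus $Y(\bar x,K,l)$ is a bounded Lipschitz graph over a subset of $E_+$, and $\dim E_+=n-m$.

By the Lindelöf property, countably many of the balls $B(\bar x,\rho(\bar x,K))$, with centers $\bar x_{K,i}$, cover all critical points of index $m$. With the maps of Lemma 3.1, define

$$Z_m:=\bigcup_{K,\,i,\,l\ge1}(G_0\circ\cdots\circ G_{l-1})\big(Y(\bar x_{K,i},K,l)\big).$$

This set has the stated form, since each $G_k$ is Lipschitz on bounded sets. A regular sequence converging to a critical point of index $m$ has $x^l\in Y(\bar x_{K,i},K,l)$ for some $K,i,l$, and so $x^0\in Z_m$. A sequence which is not regular satisfies (18) by Proposition 3.2. □

The saddles in Theorem 3.1 may be degenerate or nonisolated, and $f$ need not be a KL function.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, let a proximal sequence with $x^0\notin Z$ converge to a point $x^*$ at which $f$ has a KL exponent $\theta<2/3$. Then $\nabla^2f(x^*)$ is positive semidefinite.*

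*Proof.* We may assume $\theta\ge1/2$. If the sequence were not regular, then (3), (6) and (15) would give, for large $k$,
$$0<\|x^k-x^*\|\le C(f(x^k)-f(x^*))^{1-\theta}\le C\|x^k-x^*\|^{3(1-\theta)}.$$
This is impossible because $3(1-\theta)>1$. So the sequence is regular, and Theorem 3.1 shows that $x^*$ is not a strict saddle. □

The essential case is $\theta=1/2$: as the proof shows, any exponent below $2/3$ improves to $1/2$ along the sequence.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, suppose that all critical points of $f$ are nondegenerate. Then every bounded proximal sequence with $x^0\notin Z$ converges to a strict local minimizer. For any $f$ satisfying Assumption 2.2, this applies to $f+\langle w,\cdot\rangle$ for almost every $w\in\mathbb R^n$, with $Z$ depending on $w$.*

*Proof.* For a bounded sequence, (3) gives $s^k\to0$. Its set of accumulation points is therefore connected and consists of critical points. These are isolated, so the sequence converges. It is regular, so its limit has index zero. The last assertion follows from Sard's theorem applied to $\nabla f$. □

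### 3.4 The speed limit is attained

On $\mathbb R^3$ consider

$$N(s):=\|s\|+\max\{\|s\|,\ s_3-s_1\},\tag{19}$$

$$P(x):=\tfrac43x_1^3-30x_2x_3-48x_1x_2^2+29x_1^2x_3+82x_1^3x_2+100\|x\|^4.\tag{20}$$

By Remark 2.1 b), $N$ satisfies Assumption 2.1. Its unit sphere has a circular ridge, and all the steps constructed below point towards this ridge. The polynomial $P$ is coercive. The origin is a strict saddle of $P$, with Hessian eigenvalues $-30$, $0$ and $30$.

**Theorem 3.2.** *Let $N$ and $f=P$ be given by (19) and (20), and let $1<\alpha\le2$. Then:*

*i) The origin is an isolated critical point, at which $P$ has KL exponent $2/3$.*

*ii) There is $\lambda_*>0$ such that, whenever $\lambda_*\le\bar\lambda\le\tilde\lambda$, some nonempty open set $\Omega\subset\mathbb R^3$ has the following property. For every $x^0\in\Omega$ and every $\{\lambda_k\}\subset[\bar\lambda,\tilde\lambda]$, the proximal sequence is unique, and there are $c,C>0$ with*
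$$c\,k^{-\omega}\le\|x^k\|\le C\,k^{-\omega},\qquad k\ge1.$$

*Proof.* i) Let $x$ be small and put $g:=\|\nabla P(x)\|$. We have $\partial_2P=-30x_3+O(\|x\|^2)$ and $\partial_3P=-30x_2+O(\|x\|^2)$. Hence $|x_2|+|x_3|\le C(g+x_1^2)$. Also,
$$\partial_1P=4x_1^2+O\big(\|x\|(x_1^2+|x_2|+|x_3|)\big).$$
Together these give $x_1^2+|x_2|+|x_3|\le Cg$. So the critical point is isolated, and $|P(x)|\le30|x_2x_3|+C\|x\|^3\le Cg^{3/2}$.

ii) We proceed in four steps.

*Step 1: short stationary steps are proximal steps.* Let $\|x\|\le1$ and $\lambda\ge\lambda_*$. The function $s\mapsto P(x+s)+\lambda\psi(s)$ has a minimizer, and every minimizer solves

$$-\nabla P(x+s)\in\lambda\partial\psi(s).\tag{21}$$

Every minimizer also satisfies $\lambda\|s\|^\alpha\le P(x)-\inf P$, so $\|s\|\le1$ if $\lambda_*$ is large. Require in addition that $\lambda_*c_0$ exceed the Lipschitz constant of $\nabla P$ on the closed ball of radius $2$. By (5), inclusion (21) then has at most one solution with $\|s\|\le1$. Any such solution is therefore the unique minimizer.

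*Step 2: the inverse of one step.* For $t>0$ and $W=(U,V)\in\mathbb R^2$, put
$$X(t,W):=(t,\ t^2U,\ t^3V),\qquad W^*:=(1,-\tfrac23).$$
Differentiating (20), we find $\nabla P(X(t,W))=t^2(g_1,\ tg_2,\ g_3)$, where the $g_i$ are polynomials in $(t,W)$ and

$$g_1=4+O(t),\qquad g_2=82-96U-30V+O(t),\qquad g_3=29-30U+O(t).$$

At $(0,W^*)$ their values are $4$, $6$ and $-1$.

Let $e(a):=(-1,a,a^2/2)$ and $b:=(-1,0,1)$. Since $\|e(a)\|=1+a^2/2=\langle b,e(a)\rangle$, both terms of the maximum in (19) are active at $e(a)$. Hence $N(e(a))=2+a^2$ and

$$\kappa_1\frac{e(a)}{\|e(a)\|}+\kappa_2b\ \in\ \frac{\kappa_1+\kappa_2}2\,\partial N(e(a)),\qquad0\le\kappa_2\le\kappa_1.\tag{22}$$

Near $(0,W^*)$ define the smooth functions

$$\kappa:=\tfrac12\Big(g_1+g_3+\sqrt{(g_1+g_3)^2+2t^2g_2^2}\Big),\qquad\kappa':=g_1-\kappa,\qquad\gamma:=-g_2/\kappa.$$

Their values at $(0,W^*)$ are $3$, $1$ and $-2$. Using $\kappa-t^2g_2^2/(2\kappa)=g_1+g_3$, one checks coordinate by coordinate that

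$$-(g_1,\ tg_2,\ g_3)=\kappa\,e(t\gamma)+\kappa'b.$$

Since $0<\kappa'<\kappa$ near $(0,W^*)$, formula (22) gives

$$-\nabla P(X(t,W))\in t^2\mu\,\partial N(e(t\gamma)),\qquad\mu:=\tfrac12\big(\kappa\|e(t\gamma)\|+\kappa'\big).$$

For $\lambda\in[\bar\lambda,\tilde\lambda]$ set

$$\zeta:=\frac{t^{1/\omega}}{2+t^2\gamma^2}\Big(\frac{\mu}{\alpha\lambda}\Big)^{1/(\alpha-1)},\qquad s:=t\zeta\,e(t\gamma).\tag{23}$$

As $1+1/\omega=2/(\alpha-1)$, we have $\alpha\lambda N(s)^{\alpha-1}=t^2\mu$. Thus (21) holds for $x:=X(t,W)-s$. By Step 1, for small $t$ the point $X(t,W)$ is the unique successor of $x$. Explicitly,

$$x=X\big(t(1+\zeta),\ W-\zeta\Psi\big),\qquad W-\zeta\Psi:=\left(\frac{U-\zeta\gamma}{(1+\zeta)^2},\ \frac{V-\zeta\gamma^2/2}{(1+\zeta)^3}\right).\tag{24}$$

This defines a continuous function $\Psi=\Psi_\lambda(t,W)$. Since $1/\omega\ge1$, we have $\zeta=O(t)$. Consequently $\Psi_\lambda(t,W)=\Phi(W)+O(t)$, uniformly in $\lambda$ and in $W$ near $W^*$, where

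$$\Phi(W):=\big(2U+\gamma_0,\ 3V+\tfrac12\gamma_0^2\big),\qquad\gamma_0:=\frac{96U+30V-82}{33-30U}.$$

*Step 3: an invariant region.* At $W^*$ we have $\gamma_0=-2$ and $\nabla\gamma_0=(12,10)$. Hence

$$\Phi(W^*)=0,\qquad D\Phi(W^*)=\begin{pmatrix}14&10\\-24&-17\end{pmatrix}.$$

This matrix has eigenvalues $-1$ and $-2$. Let $\langle\cdot,\cdot\rangle_*$ be an inner product on $\mathbb R^2$ in which a basis of its eigenvectors is orthonormal. Let $\mathbb D$ be a closed disc for this inner product, with center $W^*$ and radius $\varrho$. For small $\varrho$, we have $\langle\Phi(W),W-W^*\rangle_*\le-\varrho^2/2$ on $\partial\mathbb D$. Fix such a small $\varrho$. Then choose $t_0>0$ such that, for all $\lambda\in[\bar\lambda,\tilde\lambda]$, Step 2 applies on $]0,t_0]\times\mathbb D$ with $\zeta\le1$, and

$$\langle\Psi_\lambda(t,W),W-W^*\rangle_*<0,\qquad0<t\le t_0,\ W\in\partial\mathbb D.\tag{25}$$

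Fix $\lambda$ and $(\bar t,\bar W)\in\,]0,t_0]\times\mathbb D$. Let $\Pi$ be the projection onto $\mathbb D$ for $\langle\cdot,\cdot\rangle_*$. The map

$$(t,W)\mapsto\Big(\frac{\bar t}{1+\zeta},\ \Pi(\bar W+\zeta\Psi)\Big),$$

with $\zeta$ and $\Psi$ evaluated at $(t,W)$, sends $[\bar t/2,\bar t]\times\mathbb D$ continuously into itself. By Brouwer's theorem it has a fixed point $(t,W)$.

Suppose that $\bar W+\zeta\Psi\notin\mathbb D$. Then $W\in\partial\mathbb D$ and $\bar W+\zeta\Psi-W^*=R\,(W-W^*)$ with $R>1$. Taking the inner product with $W-W^*$ and using (25) gives $R\varrho^2<\varrho^2$, a contradiction. Therefore $\bar W=W-\zeta\Psi$ and $\bar t=t(1+\zeta)$. By (24), the unique successor of $X(\bar t,\bar W)$ is $X(t,W)$.

Thus $X(]0,t_0]\times\mathbb D)$ is invariant under every step. Let $\Omega$ be its interior, which is nonempty because $X$ is a diffeomorphism on $\{t>0\}$.

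*Step 4: the rate.* For $x^0\in\Omega$, write $x^k=X(t_k,W_k)$. By (23), $t_k=t_{k+1}(1+\zeta_k)$, with $\zeta_k\le1$ and $ct_{k+1}^{1/\omega}\le\zeta_k\le Ct_{k+1}^{1/\omega}$. Hence

$$t_{k+1}^{-1/\omega}-t_k^{-1/\omega}=t_{k+1}^{-1/\omega}\big(1-(1+\zeta_k)^{-1/\omega}\big)$$

lies between two positive constants. So $t_k$ has exact order $k^{-\omega}$. Since $t_k\le\|x^k\|\le Ct_k$, the proof is complete. □

**Remark 3.2.** Theorem 3.2 shows that the rate in (18) cannot be improved and that Corollary 3.1 fails for $\theta=2/3$. This is so for any bounds $\bar\lambda,\tilde\lambda$, because $P$ can be multiplied by a small constant. The proof also works for the symmetric norm $\|s\|+\max\{\|s\|,|s_3-s_1|\}$, so the phenomenon does not require asymmetry.

## 4 Application. What the speed of a routinization process reveals

### 4.1 Hiring and firing with a coordination cost

In the model of [1, Section 4.2], $x\in\mathbb R^n$ lists the numbers of workers of each type, and $f(x)$ is the profit that the firm forgoes. Changing the workforce by $s$ costs

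$$N_0(s)=\sum_{j=1}^n\big(h_+^j\max\{s_j,0\}+h_-^j\max\{-s_j,0\}\big),$$

where $h_+^j>0$ and $h_-^j>0$ are unit hiring and firing costs. Add a coordination cost $\varepsilon\|s\|$, with $\varepsilon>0$ arbitrarily small. The total cost keeps the kinks and the asymmetry of $N_0$, and it satisfies Assumption 2.1.

Let $f$ satisfy Assumption 2.2, and let the firm follow (1). A change in wages adds a linear function to $f$. So Corollary 3.2 says that, for almost all wages and almost all initial workforces, a bounded routinization process converges to a strict local maximum of the profit.

For arbitrary wages, Theorem 3.1 gives a test based on the trajectory. For almost every initial workforce, a routine approached faster than $k^{-\omega}$ satisfies the second order necessary condition for a maximum of the profit. The critical exponent $\omega$ increases from $0$ to $1$ as $\alpha$ increases from $1$ to $2$, that is, as resistance to small changes weakens.

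### 4.2 An example without the coordination cost

Assumption 2.1 cannot be omitted from Corollary 3.1. Take $n=2$, $N=N_0$ with $h_-^1=h_-^2=1$, and $\lambda_k\equiv\lambda$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $]-\infty,3]$ and to $1$ on $[4,+\infty[$. Choose a smooth $\xi\ge-1$ with $\xi(0)=-1$ which equals a large constant on $[1,+\infty[$. Put

$$f(x):=\tfrac12x_1^2+\chi(x_1)x_1x_2+\xi(x_1)x_2^2+x_2^4.$$

This function is coercive and has a nondegenerate saddle at $0$. If the constant is large enough, it is strictly convex on $R:=[1,7]\times[-2r,2r]$ for some $r\in\,]0,1[$.

For $x\in[0,6]\times[0,r]$, let $d\ge0$ solve $x_1+x_2-d=\alpha\lambda d^{\alpha-1}$, and put $T(x):=(x_1+x_2-d,\,0)$. Fix $\lambda>\beta_1^{-\alpha}$ so large that, for these $x$, both $d$ and the lengths of all proximal steps are at most $r$. There is $d_0>0$ such that $d\ge d_0$ when $x_1\ge5$. Put $\Omega_0:=\,]5,6[\,\times\,]0,d_0[$.

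Let $x\in\Omega_0$ or $x\in[2,6]\times\{0\}$. The step to $y=T(x)$ is $s=(x_2-d,-x_2)$. It satisfies $N_0(s)=d$ and $(-1,-\chi(y_1))\in\partial N_0(s)$, so (2) holds. By strict convexity on $R$, the point $T(x)$ is the unique successor of $x$.

Now let $x\in[0,2]\times\{0\}$, and let $y$ be a successor. Then $\chi(y_1)=0$. Replacing $y$ by $(y_1,0)$ raises $f$ by at most $y_2^2$ and lowers the perturbation term by at least $\lambda\beta_1^\alpha|y_2|^\alpha$. So $y_2=0$, and minimizing along the axis gives $y=T(x)$.

Hence every sequence starting in the open set $\Omega_0$ lands on the first axis and follows it to the saddle.

## 5 Conclusion

For the exact method with a strongly convex asymmetric norm, $1<\alpha\le2$ and an objective function with a locally Lipschitz Hessian, the speed of convergence carries information about the limit. A strict saddle can attract an open set. But from almost every initial point it cannot be approached faster than $k^{-(\alpha-1)/(3-\alpha)}$, and a quartic polynomial attains this rate. The exchange argument of Lemma 3.3 uses the smoothness of the objective function and the translation invariance of the cost. We leave open whether a similar speed limit holds for nonsmooth objective functions or for quasi distances that vary with the position.
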